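# A Sharp Confidence Threshold for Rényi Mutual Learning of Logistic Students

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. bounded the squared gradient norm of SGD for Rényi Divergence Deep Mutual Learning (RDML) by $\mathcal O(1/\sqrt T)+\mathcal O(1)$, assuming that all predicted probabilities are at least $\tau$ on the parameter domain. We determine exactly when the $\mathcal O(1)$ bias can be removed, in the worst case, for binary logistic-regression students that each have their own features. For every number of students and every order $\alpha\ne1/2$, there is a threshold $\tau^*\in(0,1/2)$. If $\tau\ge\tau^*$, the stationarity error of projected SGD vanishes at a polynomial rate on every dataset. If $\tau<\tau^*$, it stays bounded away from zero on some dataset, and finding a point of the domain with inverse-polynomially small error is PPAD-hard. Both lower bounds hold although each student's own loss is convex. For vanilla mutual learning with two students,
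$$\tau^*=\tfrac12\Big(1-\sqrt{4\sqrt3-6}\Big)\approx0.0183 .$$

## 1 Introduction

Learners that are easy to train separately need not be easy to train together. In Deep Mutual Learning (DML) [2], each member of a cohort of students fits the labels while imitating the current predictions of its peers. RDML [1] measures the imitation error by the Rényi divergence of order $\alpha$, and $\alpha=1$ recovers DML. Since the peers are learning too, every student pursues a moving objective.

This movement leaves a term in the convergence guarantee that does not decay. Theorem 2 of [1] bounds the smallest squared gradient norm over $T$ steps, in expectation, by $\mathcal O(1/\sqrt T)+\mathcal O(1)$. Its authors can drop the second term only under a condition on the trajectory, which they leave undecided. One might expect the bias to be caused by the nonconvexity of deep networks, and to disappear for linear classifiers trained on frozen features.

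We show that, for binary linear classifiers, the answer depends on how confident the students may become. Assumption 1 of [1] places a floor $\tau$ under all predicted probabilities in order to obtain Lipschitz constants. That floor has a critical value. Two logistic regressions trained by DML have no bias if their predictions are confined to $[1.9\%,98.1\%]$. If the range is widened to $[1.8\%,98.2\%]$, training can oscillate, and locating an equilibrium is as hard as computing a Nash equilibrium of a general game.

For binary logistic students, our contributions are: 1) a guarantee without bias for all $\tau\ge\tau^*$; 2) for all $\tau<\tau^*$ and $\alpha\neq1/2$, a constant lower bound for SGD and a PPAD-hardness result that applies to every algorithm searching the domain; 3) a closed form for $\tau^*$ in DML with any number of students, and its asymptotics in $\alpha$ for two students.

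## 2 Mutual Learning with Logistic Students

We first fix notation. There are $K\ge2$ students and $N$ data points, possibly repeated, with labels $y_n\in\{0,1\}$. Student $k$ represents the $n$-th point by features $x_{kn}\in\mathbb R^h$ and has weights $\theta_k$ in a compact convex set $\Theta_k$. Put $\Theta=\prod_k\Theta_k$. The student's prediction $\mathbb P_{kn}$ gives label 1 the probability $\sigma(z_{kn})$, where
$$z_{kn}=\langle x_{kn},\theta_k\rangle,\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad s(t):=\sigma'(t)=\frac1{4\cosh^2(t/2)} .$$
Norms are Euclidean unless marked, and $\mathbf 1$ is the all-ones vector.

### 2.1 The RDML Objective

Let $\alpha>0$ and $D_\alpha(\mathbb P\|\mathbb Q)=\frac1{\alpha-1}\log\sum_y\mathbb P(y)^\alpha\mathbb Q(y)^{1-\alpha}$, with $D_1$ the KL divergence. The loss of student $k$ is
$$\mathcal L_k=\frac1N\sum_n\Big[-\log\mathbb P_{kn}(y_n)+\frac1{K-1}\sum_{j\ne k}D_\alpha(\mathbb P_{jn}\|\mathbb P_{kn})\Big].$$
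Write $F_k=\nabla_{\theta_k}\mathcal L_k$, $F=(F_1,\dots,F_K)$ and $z_n=(z_{kn})_k$. Appendix A shows that
$$F_k(\theta)=\frac1N\sum_n\big(g_k(z_n)-y_n\big)x_{kn},\qquad g_k(z)=2\sigma(z_k)-\frac1{K-1}\sum_{j\ne k}\sigma(u_{kj}),\tag{1}$$
where $u_{kj}=(1-\alpha)z_k+\alpha z_j$.

A point is *stationary* if $F(\theta)=0$. To account for the boundary of $\Theta$, we also use the residual
$$r(\theta)=\|\theta-\Pi_\Theta(\theta-F(\theta))\|\le\|F(\theta)\|,$$
where $\Pi_\Theta$ is the Euclidean projection. An *equilibrium* is a point of $\Theta$ with $r(\theta)=0$. One exists by Brouwer's theorem, and interior equilibria are stationary.

### 2.2 The Confidence Threshold

The Jacobian $J(z)$ of $g$ has entries
$$J_{kk}=2s(z_k)-\frac{1-\alpha}{K-1}\sum_{j\ne k}s(u_{kj}),\qquad J_{kj}=-\frac{\alpha}{K-1}s(u_{kj})<0\quad(j\ne k).\tag{2}$$
Let $S=(J+J^\top)/2$, and define
$$B^*=\sup\{B\ge0:\ S(z)\succeq0\text{ for all }z\in[-B,B]^K\},\qquad \tau^*=\sigma(-B^*).$$
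These numbers depend only on $\alpha$ and $K$. Section 4 evaluates them.

**Remark 1.** As noted in [1], $D_{1/2}$ is symmetric. At $\alpha=1/2$, therefore, $F$ is the gradient of one smooth nonnegative function: the sum of the label losses plus half the sum of the divergence losses. The standard theory of nonconvex minimization [3] then applies, so this order must be excluded from our lower bounds.

## 3 Properties of RDML on the Two Sides of the Threshold

This section states the main results. All proofs are in the appendix.

> **Algorithm 1 (SGD for RDML).** Start at $\theta^1\in\Theta$ and set $\gamma=\eta/\sqrt T$. For $t=1,\dots,T$, every student $k$ draws a data point $n$ and a peer $j$ uniformly, and uses the logits at $\theta^t$ to set
> $$\theta_k^{t+1}=\Pi_{\Theta_k}\Big(\theta_k^t-\gamma\big[2\sigma(z_{kn})-\sigma((1-\alpha)z_{kn}+\alpha z_{jn})-y_n\big]x_{kn}\Big).$$

This is the algorithm of [1] with a projection added, so that the following assumption stays in force during training.

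### 3.1 Convergence Guarantee

**Assumption 1.** For a given $\tau\in(0,1/2)$, we have $\mathbb P_{kn}(y)\ge\tau$ for all $k,n,y$ and all $\theta\in\Theta$. Equivalently, $|z_{kn}|\le B:=\log\frac{1-\tau}\tau$.

**Theorem 1.** *Let $\alpha>0$, $K\ge2$ and $\tau\ge\tau^*$. There are $C>0$ and $\nu\in(0,1]$, depending only on $(\alpha,K,\tau)$, with the following property. If Assumption 1 holds, $\|x_{kn}\|\le R$ and $\operatorname{diam}\Theta\le D$, then Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,r(\theta^t)^2\le CR^2\Delta_T^{\nu}+2\Delta_T,\qquad \Delta_T=\frac{D^2/\eta+4KR^2\eta}{2\sqrt T}.$$
*If $\Theta$ contains a stationary point, or if the projection almost surely never acts, then also*
$$\frac1T\sum_{t=1}^T\sum_k\mathbb E\|\nabla_{\theta_k}\mathcal L_k(\theta^t)\|^2\le6CR^2\Delta_T^\nu+\frac{4D^2}{\eta^2T}.$$
*One may take $\nu=1$ whenever $S\succ0$ on $[-B,B]^K$. This includes $\alpha=1$ with any $\tau>\tau^*$.*

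Thus the bias is absent even at the critical value. Strictly above it, DML has the usual rate $\mathcal O(1/\sqrt T)$.

### 3.2 A Matching Lower Bound

A *box instance* has $\Theta_k=[-1,1]^h$ and rational features with $\|x_{kn}\|_1\le B$. It satisfies Assumption 1. It also satisfies the Lipschitz, smoothness and bounded-gradient assumptions of [1], with constants depending only on $\tau$.

**Theorem 2.** *Let $\alpha>0$, $\alpha\ne1/2$, $K\ge2$ and $\tau<\tau^*$. There are a constant $c_0>0$ and a box instance with four weights per student such that:*

1. *each $\mathcal L_k$ is convex in $\theta_k$ on $\Theta$, and the interior of $\Theta$ contains a stationary point;*
2. *for every fixed $\eta>0$, Algorithm 1 started at zero satisfies, with probability tending to one as $T\to\infty$,*
$$r(\theta^t)\ge c_0\quad\text{and}\quad\|\nabla_{\theta_k}\mathcal L_k(\theta^t)\|\ge c_0\qquad\text{for all }k\text{ and all }t\le T.$$

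*With probability tending to one the projection never acts, so the same holds for unprojected SGD.*

Hence the $\mathcal O(1)$ term of [1] cannot be replaced by any quantity that tends to zero. In this instance the students' weight vectors stay close to one another while circling inside a solid torus.

### 3.3 Computational Complexity of RDML

A cycle of SGD leaves open whether another optimizer could succeed. The next result shows that the same threshold limits every efficient method.

**Theorem 3.** *Fix $\alpha>0$, $\alpha\ne1/2$, $K\ge2$ and $\tau\in(0,1/2)$. Given a box instance and $\varepsilon>0$, consider the problem of finding $\theta\in\Theta$ with $r(\theta)\le\varepsilon$.*

1. *If $\tau\ge\tau^*$, then $\mathrm{poly}(h,1/\varepsilon)$ full-batch gradient steps solve it.*
2. *If $\tau<\tau^*$, it is PPAD-hard already for $\varepsilon=\zeta/N$, where $\zeta>0$ depends only on $(\alpha,K,\tau)$. It is PPAD-complete if $\alpha$ is rational.*

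*In the hard instances, each $\mathcal L_k$ is convex in $\theta_k$ on $\Theta$ and every equilibrium is an interior stationary point. Finding $\theta\in\Theta$ with $\|F(\theta)\|\le\zeta/N$ in these instances is therefore PPAD-hard as well.*

Both lower bounds come from one construction. Below $\tau^*$, a data point can contribute slightly negative curvature. Repeating it cancels the restoring force along the directions in which all weight vectors move together, while differences between them are still penalized. The asymmetry of $D_\alpha$ then lets the data approximate any quadratic vector field along the freed directions.

## 4 Study of the Threshold

Three questions remain. Do both regimes always occur? Where is the threshold for vanilla DML? How does it move with $\alpha$?

**Proposition 1.**

1. *For all $\alpha>0$ and $K\ge2$, we have $0<\tau^*<1/2$.*
2. *For $\alpha=1$, put $\kappa=(2K-1)(K-1)/\lfloor K^2/4\rfloor$. Then*
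$$4\tau^*(1-\tau^*)=\big(\sqrt{\kappa+1}-\sqrt\kappa\big)^2,$$
*and $S\succ0$ on $[-B,B]^K$ for every $B<B^*$.*
3. *For $K=2$,*
$$\tau^*\sim\frac{\alpha^2}{16}\quad(\alpha\to0),\qquad \frac12-\tau^*\sim\frac{2+\sqrt2}{4\sqrt\alpha}\quad(\alpha\to\infty).$$

For DML, the formula gives the following values.

| $K$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| $\tau^*$ | 0.0183 | 0.0115 | 0.0110 | 0.0074 |

A larger cohort tolerates somewhat more confidence, but no cohort size removes the hard regime. The order matters more. For two students and large $\alpha$, hardness appears while all predictions are still within $\mathcal O(1/\sqrt\alpha)$ of a coin flip.

## 5 Related Work

DML [2] and codistillation [4] train models on each other's predictions. Besides the biased bound of [1], Seo et al. [5] analyze codistillation in a kernel regime. Fang et al. [6] treat heterogeneous peers under kernel and alignment assumptions. They prove convergence in function space to a neighbourhood whose size depends on model capacity and on differences between the local datasets. Our students share the data points and labels. We know of no earlier exact threshold for mutual learning.

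Theorem 1 adapts the standard analysis of monotone games, which go back to Rosen [7]. At $\alpha=1$, the threshold asks when a symmetrized product of positive definite matrices is positive, a question studied by Strang [8]. Cycling of gradient methods is well known in general games [9, 10], and affine variational inequalities on a cube are PPAD-complete [11]. The closest result in spirit is the sharp transition to PPAD-hardness in performative prediction found by Anagnostides et al. [12]. Those lower bounds are free to design the payoffs or the distribution shift. Here the model and loss are fixed, and only the data can be chosen.

Our construction borrows several ideas. Placing prescribed dynamics on an attracting subspace is due to Smale [13]. Extracting polynomials from a sigmoid through small weights is familiar from approximation theory [14]. The oscillator in Appendix D is the mean-field model of Noack et al. [15], and the reduction starts from Pure-Circuit [16].

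## 6 Conclusion

For binary logistic students and $\alpha\ne1/2$, the worst-case bias of RDML can be removed exactly when $\tau\ge\tau^*$. Below that value SGD can fail, and no polynomial-time method finds accurate equilibria unless every PPAD problem is solvable in polynomial time.

The lower bounds use constructed datasets in which the students have different features. We have not estimated $c_0$ or $\zeta$, and the hardness concerns points inside $\Theta$. The threshold for multiclass softmax students and the behaviour on typical data remain open.

# Appendix

## A Derivations

### A.1 The Gradient

Let $A(t)=\log(1+e^t)$. For predictions with logits $z_j,z_k$ and $\alpha\ne1$,
$$D_\alpha(\mathbb P_j\|\mathbb P_k)=\frac{A(u_{kj})-\alpha A(z_j)-(1-\alpha)A(z_k)}{\alpha-1}.$$
Its derivative in $z_k$ is $\sigma(z_k)-\sigma(u_{kj})$. The same expression holds for the KL divergence, where $u_{kj}=z_j$. The label loss contributes $\sigma(z_k)-y$, which gives (1).

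### A.2 Proof of Proposition 1

*Part 1.* The eigenvalues of $S(0)$ are $\frac14$ and $\frac14\big(1+\frac{\alpha K}{K-1}\big)$, so $B^*>0$. By (2),
$$\mathbf 1^\top J\mathbf 1=2\sum_ks(z_k)-\frac1{K-1}\sum_k\sum_{j\ne k}s(u_{kj}).$$
For $\alpha\ne1$, take $z_1=\alpha t$ and $z_j=(\alpha-1)t$ for $j>1$. Then every $u_{1j}$ is zero, so the expression is at most $-\frac14+o(1)$ as $t\to\infty$. Hence $B^*<\infty$. Part 2 covers $\alpha=1$.

*Part 2.* Put $s_k=s(z_k)$, $p=(s_k^{-1/2})_k$ and $q=(s_k^{1/2})_k$. For $v\in\mathbb R^K$ and $w_k=\sqrt{s_k}\,v_k$,
$$(K-1)\,v^\top Jv=(2K-1)\|w\|^2-\langle p,w\rangle\langle q,w\rangle.$$
The largest eigenvalue of $(pq^\top+qp^\top)/2$ is $(\|p\|\|q\|+K)/2$. Thus $S\succeq0$ exactly when
$$\sum_{k,j}s_k/s_j\le(3K-2)^2,$$
and $S\succ0$ when the inequality is strict.

Let $c=\cosh(B/2)$. On the cube, each $s_k$ ranges over $[1/(4c^2),1/4]$. The sum is convex in each $s_k$, so it is maximized with every $s_k$ at an endpoint. The maximum is $K^2+\lfloor K^2/4\rfloor(c-1/c)^2$. Since $(3K-2)^2-K^2=4(2K-1)(K-1)$, the condition becomes $c-1/c\le2\sqrt\kappa$, that is, $c\le\sqrt{\kappa+1}+\sqrt\kappa$. Finally, $4\tau(1-\tau)=c^{-2}$.

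*Part 3, small $\alpha$.* Take $\tau=a\alpha^2$ with $a>0$ fixed. Then $|u_{kj}-z_k|\le2\alpha B\to0$. Since $|(\log s)'|\le1$, uniformly on the square,
$$S_{kk}=(1+o(1))s_k,\qquad S_{12}=-(1+o(1))\,\alpha(s_1+s_2)/2 .$$
The largest value of $s_1/s_2$ is $(1+o(1))/(4\tau)$. Hence $\max S_{12}^2/(S_{11}S_{22})\to1/(16a)$, and the transition is at $a=1/16$.

*Part 3, large $\alpha$.* Take $B=b/\sqrt\alpha$ with $b>0$ fixed. The diagonal of $S$ is positive, so only the determinant matters. Put $m=(z_1+z_2)/2$ and $t=(\alpha-\frac12)(z_2-z_1)$, so that $u_{12}=m+t$ and $u_{21}=m-t$. With $s_\pm=s(t\pm m)$, $a_1=2s(z_1)-s_+$ and $a_2=2s(z_2)-s_-$,
$$\det S=a_1a_2+\alpha(a_1s_-+a_2s_+)-\tfrac14\alpha^2(s_+-s_-)^2 .$$
Write $s=s(t)$. We have $|s'|,|s''|\le s$ and $(s')^2=s^2(1-4s)$. Uniformly on the square, therefore, $s_\pm=(1+o(1))s$, $s_+-s_-=2m(s'+o(1)s)$ and $a_i=\frac12-s+o(1)$. This gives
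$$\det S=a_1a_2+\alpha s\big[1-2s-\alpha m^2s(1-4s)+o(1)\big].$$
On $0<s<1/4$, the function $\frac{1-2s}{s(1-4s)}=\frac4{4s}+\frac2{1-4s}$ has minimum $(2+\sqrt2)^2$. If $b<2+\sqrt2$, the bracket is uniformly positive for large $\alpha$, and so is $a_1a_2$.

If $b>2+\sqrt2$, fix $t$ at a minimizer and fix $\sqrt\alpha\,m\in(2+\sqrt2,b)$. The point $z_{1,2}=m\mp t/(2\alpha-1)$ lies in the square for large $\alpha$, and there $\det S\to-\infty$. Thus $B^*\sim(2+\sqrt2)/\sqrt\alpha$, and $\frac12-\tau^*\sim B^*/4$. ∎

## B Convergence at and above the Threshold

**Lemma 1.** *If $B\le B^*$, there are $C>0$ and $\nu\in(0,1]$ such that, for all $z,z'\in[-B,B]^K$, the inner product below is nonnegative and*
$$\|g(z)-g(z')\|^2\le C\langle g(z)-g(z'),z-z'\rangle^\nu .$$
*If $S\succ0$ on the cube, one may take $\nu=1$.*

*Proof.* Let $v=z-z'\ne0$ and $\phi(t)=\langle g(z'+tv),v\rangle$. By continuity, $S\succeq0$ on the closed cube, so $\phi$ is nondecreasing on $[0,1]$. If $\phi(1)=\phi(0)$, analyticity would make $\phi$ constant on $\mathbb R$. But the peer average in (1) lies in $[0,1]$, so
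$$\liminf_{t\to\infty}\,[\phi(t)-\phi(-t)]\ge2\|v\|_1-\|v\|_1>0.$$
The inner product is therefore positive whenever $z\ne z'$.

We now use the Łojasiewicz inequality [17, Theorem 6.4]: if $f_1,f_2$ are real analytic near a compact cube, and $f_2$ vanishes at every zero of $f_1$ in the cube, then $|f_2|\le C|f_1|^\nu$ on the cube for some $C,\nu>0$. Take $f_1$ to be the inner product and $f_2=\|g(z)-g(z')\|^2$. By boundedness, $\nu$ may be decreased to at most 1.

If $S\succ0$ on the cube, then $g$ is strongly monotone and Lipschitz there, which gives $\nu=1$. ∎

**Proof of Theorem 1.** Let $\theta^*$ be an equilibrium and $F^*=F(\theta^*)$, so that $\langle F^*,\theta-\theta^*\rangle\ge0$ on $\Theta$. Put $\delta(\theta)=\langle F(\theta),\theta-\theta^*\rangle$. By (1),
$$\langle F(\theta)-F^*,\theta-\theta^*\rangle=\frac1N\sum_n\langle g(z_n)-g(z_n^*),z_n-z_n^*\rangle\ge0 .$$
Both this quantity and $\langle F^*,\theta-\theta^*\rangle$ therefore lie in $[0,\delta(\theta)]$. Lemma 1 and Jensen's inequality give
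$$\|F(\theta)-F^*\|^2\le\frac{R^2}N\sum_n\|g(z_n)-g(z_n^*)\|^2\le CR^2\delta(\theta)^\nu.\tag{3}$$

Let $\theta'=\Pi_\Theta(\theta-F(\theta))$ and $r=r(\theta)$. The projection inequality and $\langle F^*,\theta'-\theta^*\rangle\ge0$ yield
$$r^2\le\langle F(\theta),\theta-\theta'\rangle\le r\|F(\theta)-F^*\|+\langle F^*,\theta-\theta^*\rangle .$$
Hence $r^2\le\|F(\theta)-F^*\|^2+2\delta(\theta)$.

The joint stochastic gradient is unbiased for $F$ and has squared norm at most $4KR^2$. Therefore
$$\mathbb E\|\theta^{t+1}-\theta^*\|^2\le\mathbb E\|\theta^t-\theta^*\|^2-2\gamma\,\mathbb E\delta(\theta^t)+4KR^2\gamma^2 .$$
Summing gives $\frac1T\sum_t\mathbb E\delta(\theta^t)\le\Delta_T$. By (3) and Jensen's inequality,
$$\frac1T\sum_t\mathbb E\|F(\theta^t)-F^*\|^2\le Y:=CR^2\Delta_T^\nu .$$
The residual bound follows.

If $\Theta$ contains a stationary point, choose it as $\theta^*$. Then $F^*=0$ and the gradient bound follows. If the projection never acts, then $\gamma\sum_t\mathbb EF(\theta^t)=\mathbb E(\theta^1-\theta^{T+1})$, so $\|F^*\|\le\sqrt Y+D/(\eta\sqrt T)$. Now use $\|F\|^2\le2\|F-F^*\|^2+2\|F^*\|^2$. The statement for $\alpha=1$ comes from Proposition 1. ∎

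## C Constructing Datasets below the Threshold

From now on, $\alpha\ne1/2$ and $B>B^*$. On $[-B^*,B^*]^K$, the matrix $S$ is positive semidefinite with nonzero off-diagonal entries, so its diagonal is positive. A box instance for a smaller $B$ is also one for a larger $B$. We may thus decrease $B$, keeping $B>B^*$, until every $J_{kk}$ is positive on $[-B,B]^K$. Then **every $\mathcal L_k$ constructed below is convex in $\theta_k$ on $\Theta$.**

### C.1 Approximating Quadratic Fields

We temporarily allow logit offsets and weighted data. Let $Q_d=[-1,1]^d$. An *atom* consists of a label $y$, rational offsets $b_k$, and rational features $x_k\in\mathbb R^d$ with $|b_k|+\|x_k\|_1<B$ for all $k$. Its field on $Q_d^K$ is
$$\theta\mapsto\big((g_k(z)-y)\,x_k\big)_{k\le K},\qquad z_k=b_k+\langle x_k,\theta_k\rangle .$$

Let $\mathcal A_d$ be the set of finite combinations of such fields with positive rational weights. Its uniform closure $\overline{\mathcal A}_d$ is a convex cone and contains the fields of atoms with real entries. A combination is *symmetric* if relabelling the students leaves its weighted list of atoms unchanged. Averaging over all relabellings makes any combination symmetric. Write $\bar\theta=\frac1K\sum_k\theta_k$.

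**Lemma 2.** *Let $\epsilon>0$.*

*(a) Some symmetric $E\in\mathcal A_1$ satisfies $|E_k(\theta)-(\theta_k-\bar\theta)|\le\epsilon$ for all $k$ and $\theta\in Q_1^K$.*

*(b) For every polynomial map $f:\mathbb R^d\to\mathbb R^d$ of degree at most two, some symmetric $E\in\mathcal A_d$ satisfies $\|E_k(w,\dots,w)-f(w)\|_\infty\le\epsilon$ for all $k$ and $w\in Q_d$.*

*Proof.* **Constants and linearizations.** Take $b=0$, $y=0$, $x_k=\delta\xi$, and all other features zero. Multiply the field by $2/\delta$ and let $\delta\downarrow0$. Since $g_k(0)=1/2$, the limit is the constant $\xi$ in block $k$. Thus $\overline{\mathcal A}_d$ contains all constant fields.

Next take any $b\in(-B,B)^K$ and $x_k=\delta\xi_k$. Cancel the constant term, divide by $\delta^2$, and let $\delta\downarrow0$. This shows that $\overline{\mathcal A}_d$ contains
$$\theta\mapsto\Big(\xi_k\sum_jJ_{kj}(b)\langle\xi_j,\theta_j\rangle\Big)_k .\tag{4}$$

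**Part (a).** Since $B>B^*$, there are $b^0\in(-B,B)^K$ and $v$ with $v^\top J(b^0)v<0$. The off-diagonal entries of $J$ are negative, so replacing each $v_k$ by $|v_k|$ preserves this inequality. After a small perturbation, all $v_k>0$.

Apply (4) with $d=1$, $b=b^0$ and $\xi_k=v_k$, and average over relabellings. The resulting matrix is permutation invariant, has negative off-diagonal entries, and has a negative sum of entries. Its field is therefore
$$\big(a(\theta_k-\bar\theta)-c\,\theta_k\big)_k\qquad\text{for some }a,c>0 .$$
As $J_{kk}(0)>0$, applying (4) with $b=0$ to one student at a time supplies the field $(c\,\theta_k)_k$. Hence $(\theta_k-\bar\theta)_k\in\overline{\mathcal A}_1$. This field is unchanged by relabelling, so symmetrizing an approximation does not increase its error.

**Part (b), affine maps.** Define the *trace* of $E$ as $w\mapsto\frac1K\sum_kE_k(w,\dots,w)$. Every block of the symmetrization of $E$ equals this trace at $(w,\dots,w)$. It therefore suffices to show that $f$ belongs to the closed convex cone $\mathcal T$ of uniform limits of traces.

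This cone contains the constants. By (4), it contains $w\mapsto X^\top J(b)Xw$ for every $X\in\mathbb R^{K\times d}$ and $b\in(-B,B)^K$. Taking $X=v\xi^\top$ with $b=0$ or $b=b^0$ gives both signs of $\xi\xi^\top$. Thus all symmetric matrices are available.

Put $\chi=J_{12}-J_{21}$. By (2),
$$\chi(te_1)=\frac\alpha{K-1}\big[s(\alpha t)-s((1-\alpha)t)\big].\tag{5}$$
This vanishes only at $t=0$, because $\alpha\ne|1-\alpha|$. If $X$ has first rows $\xi_1^\top,\xi_2^\top$ and all other rows zero, the antisymmetric part of $X^\top J(b)X$ is $\frac12\chi(b)(\xi_1\xi_2^\top-\xi_2\xi_1^\top)$. Every antisymmetric matrix is a sum of such matrices. So $\mathcal T$ contains every affine map.

**Part (b), quadratic maps.** An atom with feature matrix $\delta X$ has trace $\frac\delta KX^\top(g(b+\delta Xw)-y\mathbf 1)$. Cancel its affine Taylor part and divide by $\delta^3/(2K)$. In the limit, $\mathcal T$ contains
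$$\phi_{b,X}(w)=X^\top D^2g(b)[Xw,Xw].$$
Since $\phi_{b,-X}=-\phi_{b,X}$, it contains the linear span $\mathcal V$ of these maps.

We have $g(t\mathbf 1)=\sigma(t)\mathbf 1$. Choosing $b=t\mathbf 1$ with small $t\neq0$, and $X=\mathbf 1\xi^\top$, gives $\sigma''(t)\langle\xi,w\rangle^2\xi$ with $\sigma''(t)\ne0$. Cubes of linear forms span the cubic forms, so $\mathcal V$ contains the gradient of every cubic form.

Now let $X$ have first rows $\xi_1^\top,\lambda\xi_2^\top$ and all other rows zero, and write $\ell_i=\langle\xi_i,w\rangle$. Then $\phi_{b,X}$ is a polynomial in $\lambda$, and each of its coefficients lies in $\mathcal V$. The coefficient of $\lambda$ is
$$2\,\partial_1J_{12}\,\ell_1\ell_2\,\xi_1+\partial_1J_{21}\,\ell_1^2\,\xi_2=\partial_1J_{12}\,\nabla(\ell_1^2\ell_2)-\partial_1\chi\;\ell_1^2\,\xi_2 ,$$
with the derivatives of $J$ and $\chi$ taken at $b$. By (5), we can choose $b$ with $\partial_1\chi(b)\ne0$. Hence $\ell_1^2\xi_2\in\mathcal V$ for all $\xi_1,\xi_2$. These maps span all homogeneous quadratic maps. ∎

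### C.2 Removing Offsets and Weights

Fix an integer $m$ and a finite set $\mathcal P$ of polynomials of degree at most two in at most $m$ variables. Call $f:\mathbb R^d\to\mathbb R^d$ *local* if:

- each $f_i$ is a member of $\mathcal P$ evaluated at distinct coordinates, the first of which is $w_i$;
- each coordinate is used by at most $m$ components.

The students will have coordinates $0,1,\dots,d$. From here on, $\bar\theta\in Q_d$ denotes their average on coordinates $1,\dots,d$, and
$$\omega(\theta)=\max_{k,\ i\ge1}|\theta_{ki}-\bar\theta_i| .$$

**Lemma 3.** *Let $0<\epsilon<1/4$. There are positive integers $\Lambda,q$, a number $\Gamma\ge1$, and numbers $0<\beta_-<\beta_+<1$, depending only on $(\alpha,K,B,\mathcal P,m,\epsilon)$, with the following property. From any local $f$ one can construct, in polynomial time, a symmetric box instance with $h=d+1$ and $N=\mathcal O(d)$. Its rescaled field $H=NF/q$ satisfies, on $\Theta$, for all $k$ and $i\ge1$:*

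*(a) $H_{k0}\le-\Gamma$ if $\theta_{k0}\le\beta_-$, and $H_{k0}\ge\Gamma$ if $\theta_{k0}\ge\beta_+$. Moreover, $|H_{ki}|\le\epsilon\Gamma$ everywhere.*

*(b) If $\theta_{j0}\in[\beta_-,\beta_+]$ for every $j$, then*
$$\big|H_{ki}(\theta)-f_i(\bar\theta)-\Lambda(\theta_{ki}-\bar\theta_i)\big|\le\epsilon\big(1+\Lambda\omega(\theta)\big).$$

*Proof.* For each $i$, apply Lemma 2(b) to $f_ie_i$ on the coordinates used by $f_i$, with accuracy $\epsilon/(3m)$. Only finitely many different combinations of atoms are needed, and they can be fixed in advance. Let $E$ be the sum of these $d$ pieces. Each coordinate meets at most $m$ pieces. Hence $E$ has a Lipschitz constant $C_0$ in the maximum norm that is independent of $d$, and
$$|E_{ki}(\theta)-f_i(\bar\theta)|\le\epsilon/3+C_0\,\omega(\theta).$$
Choose an integer $\Lambda\ge\max(1,C_0/\epsilon)$. On each coordinate, add $\Lambda$ times the field from Lemma 2(a) with accuracy $\epsilon/(3\Lambda)$. The total field satisfies the inequality in (b) with $\epsilon/3$ to spare.

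Only finitely many types of atom have been used. So some rational $\beta\in(0,1)$ satisfies $|b_k|/\beta+\|x_k\|_1<B$ for all of them. Replace each atom by the data point with features $(b_k/\beta,x_k)$ and no offset. When all $\theta_{j0}=\beta$, the field on coordinates $i\ge1$ is unchanged. It changes by at most $\epsilon/3$ when all $\theta_{j0}$ lie in a small interval $[\beta_-,\beta_+]$ around $\beta$. The interval is independent of $d$, because each coordinate $i\geq1$ meets boundedly many atoms. This gives (b).

On all of $\Theta$, the components with $i\ge1$ are bounded by a constant $C_1$, and those with $i=0$ by $C_1d$. Put $\Gamma=\max(1,C_1/\epsilon)$.

It remains to control coordinate 0. The function $\psi(t)=g_k(te_k)=2\sigma(t)-\sigma((1-\alpha)t)$ has $\psi(0)=1/2$ and $\psi'(0)>0$. Choose a rational $c\in(0,B)$ such that $\psi$ is strictly increasing on $[-c,c]$ with values in $(0,1)$. Choose a rational $\bar y\in(\psi(c\beta_-),\psi(c\beta_+))$.

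For each $k$, add two points with $x_k=ce_0$ and all other students' features zero. Give them labels 1 and 0, and weights $W\bar y$ and $W(1-\bar y)$. They add $Wc\,(\psi(c\theta_{k0})-\bar y)$ to component $(k,0)$ and nothing elsewhere. A sufficiently large integer $W=\mathcal O(d)$ gives (a).

All weights have a common denominator $q$ independent of $d$. Repeat each point $q$ times its weight. ∎

## D Nonconvergence of the Algorithm

**Proof of Theorem 2.**

**The oscillator.** Consider
$$\dot v_1=(1-v_3)v_1-v_2,\qquad \dot v_2=(1-v_3)v_2+v_1,\qquad \dot v_3=v_1^2+v_2^2-v_3 .$$
Substitute $v=(1,0,1)+4w$ and write the system as $\dot w=-f(w)$. For $\rho=v_1^2+v_2^2$, we have $\dot\rho=2\rho(1-v_3)$ and $\dot v_3=\rho-v_3$. The rest point $(1,1)$ of this planar system is linearly stable, since its Jacobian has trace $-1$ and determinant $2$.

Some positive definite quadratic form in $(\rho-1,v_3-1)$ therefore decreases strictly along the flow in a punctured neighbourhood of that point. A sufficiently large multiple of it is a polynomial $V(w)$ such that:

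- $V(0)=0$;
- $\langle\nabla V,f\rangle>0$ on $\{V=1\}$;
- $|\rho-1|\le\frac12$ and $|v_3-1|\le\frac12$ on $\{V\le1\}$.

In particular, on $\{V\le1\}$ we have $\|w\|_\infty\le3/4$ and $\|f\|\ge\sqrt\rho/4\ge1/6$. Apply Lemma 3 to $f$, with $\epsilon$ sufficiently small in terms of $f$ and $V$.

**A stationary point.** The map $f$ has a nondegenerate zero at $w^0=(-\frac14,0,-\frac14)$. On a small cube around $w^0$, the $i$-th component of $Df(w^0)^{-1}f$ has strictly opposite signs on the two faces normal to $e_i$.

Restrict $H_1$ to points at which all students have the same weights $(w_0,w)$, with $w_0\in[\beta_-,\beta_+]$ and $w$ in that cube. By Lemma 3(b), the signs persist for $Df(w^0)^{-1}(H_{1i})_{i=1}^3$. Lemma 3(a) supplies opposite signs for $H_{10}$. The Poincaré–Miranda theorem gives a zero of $H_1$ in this box. By symmetry, every $H_k$ vanishes there.

**A trapping region.** Let $U$ be the compact set defined by
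$$\beta_-\le\theta_{k0}\le\beta_+,\qquad \pm\Lambda(\theta_{ki}-\bar\theta_i)\le4\epsilon,\qquad V(\bar\theta)\le1\qquad(k\le K,\ 1\le i\le3).$$
For $\epsilon<1/16$, it lies in the interior of $\Theta$. On $U$, the error in Lemma 3(b) is less than $2\epsilon$. With $\bar H=\frac1K\sum_kH_k$, it follows that
$$|H_{ki}-f_i(\bar\theta)|<6\epsilon,\qquad |\bar H_i-f_i(\bar\theta)|<2\epsilon,\qquad |H_{ki}-\bar H_i-\Lambda(\theta_{ki}-\bar\theta_i)|<4\epsilon .$$
For small $\epsilon$, the first estimate gives $\|H_k\|\ge1/8$ on $U$.

Write the finitely many polynomial constraints defining $U$ as $V_l\le0$. Then
$$\langle\nabla V_l,F\rangle>0\quad\text{on }U\cap\{V_l=0\}.\tag{6}$$
For the constraints on coordinate 0, this is Lemma 3(a). For those on $\theta_{ki}-\bar\theta_i$, it is the third estimate. For the constraint on $V$, it follows from the second estimate when $\epsilon$ is small.

**Entering the region.** Follow $\dot\theta=-H(\theta)$ from the origin. By symmetry, the students' weights remain equal. By Lemma 3(a), coordinate 0 rises at speed at least $\Gamma\geq1$ until it reaches $\beta_-$. This takes time at most $1/\Gamma$, during which the other coordinates move by at most $\epsilon$. For small $\epsilon$, continuing slightly further leads to a point where every $V_l<0$. The whole arc lies in the interior of $\Theta$, and $\|H_k\|\ge1/8$ along it. Fix a compact neighbourhood $U_0\subset\operatorname{int}\Theta$ of the arc on which every $\|H_k\|\ge1/10$.

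Consider unprojected SGD. It has the form $\theta^{t+1}=\theta^t-\gamma F(\theta^t)+\gamma\xi^t$, where $F=qH/N$ is globally Lipschitz and the $\xi^t$ are bounded martingale differences. Traversing the arc takes $\mathcal O(1/\gamma)$ steps. By Doob's inequality, the largest partial sum of the $\gamma\xi^t$ over these steps is $\mathcal O(\sqrt\gamma)$ in $L^2$. By the discrete Gronwall inequality, so is the largest deviation from the flow. Hence, with probability $1-\mathcal O(\gamma)$, the iterates stay in $U_0$ until they reach a point where all $V_l\le-a$, for a constant $a>0$.

**Remaining in the region.** By (6) and compactness, we may decrease $a$ so that $\langle\nabla V_l,F\rangle\ge a$ on $U\cap\{V_l\ge-a\}$. For small $\gamma$, a step from this set satisfies
$$V_l(\theta^{t+1})-V_l(\theta^t)\le-\gamma a/2+\gamma\mu_t ,\qquad \mu_t=\mathbb 1\{\theta^t\in U\}\,\langle\nabla V_l(\theta^t),\xi^t\rangle .$$
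The $\mu_t$ are martingale differences bounded by a constant $C_2$.

Suppose the first subsequent exit from $U$ violates constraint $l$. Steps have size $\mathcal O(\gamma)$. So the exit ends a run of $n\geq1$ consecutive steps, each starting in $U\cap\{V_l\ge-a\}$, over which $V_l$ rises by at least $a/2$. On that run, $\sum\mu_t\ge\frac a2(n+1/\gamma)$. For a given starting time and length, Azuma's inequality bounds the probability of this by
$$\exp\Big(-\frac{a^2(n+1/\gamma)^2}{8nC_2^2}\Big)\le\exp\Big(-\frac{a^2}{2C_2^2\gamma}\Big).$$
There are $\mathcal O(T^2)$ choices of constraint and run. Since $\gamma=\eta/\sqrt T$, the exit probability tends to zero.

With probability tending to one, all iterates thus lie in $U_0\cup U\subset\operatorname{int}\Theta$, and the projected and unprojected algorithms coincide. On this compact set, $r$ and all $\|F_k\|$ are continuous and positive. Let $c_0$ be a common positive lower bound. ∎

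## E Hardness of Finding an Equilibrium

### E.1 A Local Quadratic Fixed-Point Problem

In Pure-Circuit, every node is the output of exactly one gate, and one seeks an assignment of values in $\{0,1,\bot\}$ that satisfies all gates.

- A NOR gate has two inputs. It must output 1 if both are 0, and 0 if either is 1.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete even when every node has total degree at most four [16, Theorem 2.1 and Remark 2]. We need the following routine arithmetization.

**Lemma 4.** *There are fixed $\mathcal P$, $m$ and $\epsilon_1\in(0,1)$ for which the following is PPAD-hard: given a local map $G:Q_d\to Q_d$, find $w\in Q_d$ with $\|w-G(w)\|_\infty\le\epsilon_1$.*

*Proof.* Work first in $[0,1]$. Decode values at most $0.1$ as 0, values at least $0.9$ as 1, and the rest as $\bot$. Let
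$$M_c(a)=\Pr[\mathrm{Bin}(125,a)\ge125c].$$
By Chebyshev's inequality, $M_c(a)\le0.05$ for $a\le c-0.2$, and $M_c(a)\ge0.95$ for $a\ge c+0.2$. Implement NOR by $M_{0.5}((1-a)(1-a'))$, and PURIFY by the pair $M_{0.3}(a),M_{0.7}(a)$. The decoded gate conditions hold even if each output has an additional error of $0.05$.

Each formula is computed by a fixed number of steps $(a,p,p')\mapsto(1-a)p+ap'$, whose arguments are inputs, earlier values, or the constants 0 and 1. For $M_c$, this follows by conditioning on one trial at a time. Such a step has degree at most two, maps $[0,1]^3$ to $[0,1]$, and is 1-Lipschitz in each argument.

Give every node and every intermediate value a coordinate, and let $G$ return the value prescribed by the corresponding step. A sufficiently small absolute error $\epsilon_1$ per step causes an error of at most $0.05$ per gate. Bounded degree makes $G$ local. Finally, rescale $[0,1]$ to $[-1,1]$. ∎

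### E.2 Proof of Theorem 3

*Part 1.* The proof of Theorem 1 applies unchanged to exact gradients. For box instances, $R\le B$ and $D=2\sqrt{Kh}$. Return the iterate with the smallest residual.

*Part 2.* Take $G$ from Lemma 4. Put $\epsilon=\epsilon_1/50$ and
$$f(w)=w-(1-25\epsilon)G(w).$$
This map is local for a fixed finite family, so Lemma 3 applies. Let $\zeta=\min\{\epsilon/\Lambda,(1-\beta_+)/2\}$, and suppose $r(\theta)\le\zeta/N$. The projection acts coordinatewise, and $F=qH/N$ with $q\ge1$. Hence, for every $k$ and every $i\ge0$,
$$H_{ki}>\epsilon\ \Rightarrow\ \theta_{ki}\le-1+\zeta,\qquad H_{ki}<-\epsilon\ \Rightarrow\ \theta_{ki}\ge1-\zeta.\tag{7}$$
Together with Lemma 3(a), this forces $\theta_{k0}\in(\beta_-,\beta_+)$ for all $k$. Thus Lemma 3(b) applies.

We claim that $\Lambda\omega\le8\epsilon$. This is clear if $\omega\le\zeta$. Otherwise, take a coordinate $i$ attaining $\omega$, and let students $k$ and $j$ have the largest and smallest weight in that coordinate. Then $\theta_{ki}-\theta_{ji}\ge\omega>\zeta$, so (7) gives $H_{ki}\le\epsilon$ and $H_{ji}\ge-\epsilon$. Therefore
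$$2\epsilon\ge H_{ki}-H_{ji}\ge\Lambda\omega-2\epsilon(1+\Lambda\omega),$$
which proves the claim. Consequently, $|H_{ki}-f_i(\bar\theta)|\le11\epsilon$ for all $k$ and $i\ge1$.

If $f_i(\bar\theta)>12\epsilon$, then (7) gives $\bar\theta_i\le-1+\zeta$. This implies $f_i(\bar\theta)\le\zeta\le\epsilon$, a contradiction. The opposite sign is excluded in the same way. Hence $\|f(\bar\theta)\|_\infty\le12\epsilon$, and
$$\|\bar\theta-G(\bar\theta)\|_\infty\le37\epsilon<\epsilon_1 .$$
The average of the students' weights thus solves the problem of Lemma 4.

For $i\ge1$, the same estimates give $|\theta_{ki}|\le(1-25\epsilon)+12\epsilon+8\epsilon<1$. Every equilibrium is therefore interior, and hence stationary. Since $r\le\|F\|$, the hardness extends to the gradient norm.

Finally, for rational $\alpha$, the map $\theta\mapsto\Pi_\Theta(\theta-F(\theta))$ can be approximated in polynomial time and has a Lipschitz constant depending only on $(\alpha,K,B)$. Finding a point that such a self-map of a cube moves by at most $\varepsilon$ is in PPAD [18]. ∎
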